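# Sharp thresholds for the number of Pauli measurements in low rank density matrix estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Binomial observation model of quantum state tomography, $n$ Pauli observables are drawn at random, and each is measured on $K$ copies of an unknown $m\times m$ density matrix of rank $r$. For fixed $r$, Xia [17] proved a minimax lower bound of order $m/\sqrt{nK}$ and showed that a Dantzig estimator attains it for every $K$, up to logarithmic factors, once $n\gtrsim m\log^6m$. We determine how far this requirement can be lowered, with exact leading constants. There are two thresholds.

First, if $r$ is a power of two, the rate $m/\sqrt{nK}$ is attainable for all $K$, up to logarithmic factors, precisely from $n=2rm\log m$ on. Below this value we prove a minimax lower bound that decays only like $K^{-1/4}$. Second, consistent estimation of all pure states becomes possible precisely at the smaller value $n=m\log_2m$. The Dantzig estimator attains both thresholds. The main tool for the upper bounds is a noncommutative Gilbert–Varshamov inequality.

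*Keywords:* quantum state tomography, low rank, Pauli measurements, sharp threshold.

## 1. Introduction

Write $\mathbb H_m$ for the Hermitian $m\times m$ matrices, $\mathcal S_m$ for the positive semi-definite ones of trace one, and $\mathcal S_{m,r}$ for the members of $\mathcal S_m$ of rank at most $r$. A state of $b$ qubits is an element $\rho\in\mathcal S_m$ with $m=2^b$. Estimating it by Pauli measurements involves two budgets: the number $n$ of randomly chosen observables, and the number $K$ of repetitions of each. Put
$$\lambda:=\frac m{\sqrt{nK}}.$$

Building on Koltchinskii and Xia [10], Xia [17, Theorem 3.1] showed that the minimax error over $\mathcal S_{m,r}$ in Schatten $p$-norm is at least of order $\lambda r^{1/p}\wedge\lambda^{1-1/p}\wedge1$. This bound depends only on the product $nK$. A new observable costs more than a repetition, so one would like to make $n$ small and $K$ large. For fixed $r$, the upper bounds of [17] for a maximum entropy Dantzig estimator allow this down to $n\asymp m\log^6m$. Similar conditions arise from the restricted isometry property in [7, 11, 13].

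Without noise, Gross [8, Theorem 4] recovered any fixed matrix of rank $r$ from $O(rm\log m)$ observables. He also showed that stabilizer states require about $m\log_2m$ of them [8, Section III-C]. This settles the order of magnitude for noiseless recovery. It leaves open the leading constant, and whether the answer depends on $K$. We obtain the following results, where $\log$ is the natural logarithm.

- **The rate for all $K$.** Let $r$ be a fixed power of two. For $n\le(2-\eta)rm\log m$, the error of every estimator decays no faster than $K^{-1/4}$. For $n\ge(2+\eta)rm\log m$, the Dantzig estimator has error $\lambda$, up to logarithmic factors, for every $K$.
- **Pure states.** For $n\ge(1+\eta)m\log_2m$, the Dantzig estimator is consistent whenever $\lambda\to0$. Hence Gross's lower bound has the exact constant. If $K=m^{1+o(1)}$, the rate $\lambda$ itself is attainable from this threshold on.
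- **Every fixed rank.** For the Dantzig estimator, both thresholds lie between $(2r-\frac{12}5)m\log m$ and $2rm\log m$.

For pure states, the number of observables needed for the minimax rate therefore grows with $K$, from $1.44\ldots\,m\log m$ to $2m\log m$.

Our lower bound is a coupon collector argument, like that of Candès and Tao [4] for matrix completion. There, a missed row leaves no trace in the data. Here the coupons are tangent directions at a stabilizer code, and a missed direction still affects the data at second order. This produces the exponent $1/4$.

The upper bounds use the dual certificates and golfing scheme of [8] together with a new concentration inequality, Theorem 4.1. Its proof combines the matrix Laplace transform [16], a spectral regularity partition [15], and an uncertainty relation of the kind found in [6, 9]. The spectrum of the Pauli commutation matrix is also exploited in [14].

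## 2. Backgrounds and preliminaries

### 2.1 Notations

We write $\|\cdot\|_p$ for the Schatten $p$-norm and $\langle A,B\rangle=\operatorname{tr}(AB)$ on $\mathbb H_m$. If $S\in\mathcal S_m$ and $\rho\in\mathcal S_{m,r}$, then $S-\rho$ is traceless with at most $r$ negative eigenvalues. Thus $\|S-\rho\|_1\le2r\|S-\rho\|_\infty$, and for fixed $r$ the choice of $p$ does not affect any threshold.

Limits are taken as $m=2^b\to\infty$ with $r$ fixed. The quantities $n$, $K$ and $\rho$ may depend on $m$ arbitrarily, so asymptotic statements are uniform in $\rho$. "With high probability" means with probability tending to one. Constants in asymptotic statements may depend on the fixed parameters. The symbols $\epsilon_i$ denote independent uniform signs.

For $|x|\le1$, let
$$\Phi(x):=\frac{(1+x)\log(1+x)+(1-x)\log(1-x)}2=\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)}.$$
Then $\Phi(1)=\log2$, and $t\mapsto\Phi(\sqrt t)$ is increasing and convex. Define
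$$\gamma_r^-:=\Big[\mathbb E\,\Phi\Big(\frac{\epsilon_1+\dots+\epsilon_r}r\Big)\Big]^{-1},\qquad \gamma_r^+:=\frac1{\Phi(r^{-1/2})}.$$
Jensen's inequality and the bounds $x^2/2<\Phi(x)\le x^2/2+x^4/5$, for $x\neq0$, give
$$\gamma_1^-=\gamma_1^+=\frac1{\log2},\qquad 2r-\frac{12}5\le\gamma_r^-\le\gamma_r^+<2r.\tag{2.1}$$

### 2.2 Pauli sampling and the Binomial observation model

Let $\mathscr P$ consist of the $m^2$ tensor products of $b$ matrices from $\{I,\sigma_x,\sigma_y,\sigma_z\}$. We leave them unnormalized, so $P^2=I$. Draw $P_1,\dots,P_n$ independently and uniformly from $\mathscr P$. Given these, we observe independent variables
$$K_i^+\sim\operatorname{Bin}\Big(K,\frac{1+\langle\rho,P_i\rangle}2\Big).$$
This is Assumption 1 of [17]. Write $2K_i^+/K-1=\langle\rho,P_i\rangle+\xi_i$. We allow $K=\infty$, which means $\xi_i=0$. Set
$$k:=\frac nm,\qquad \mathcal GA:=\frac1k\sum_{i=1}^n\langle A,P_i\rangle P_i,\qquad \Xi:=\frac1k\sum_{i=1}^n\xi_iP_i.$$

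Let $\nu$ give mass $1/m$ to each element of $\mathscr P$. Then
$$A=\int\langle A,P\rangle P\,d\nu=\mathbb E\,\mathcal GA,\qquad \|A\|_2^2=\int\langle A,P\rangle^2d\nu.$$
Define $\chi(P,Q)=\pm1$ by $PQ=\chi(P,Q)QP$. The matrix $\chi/m$ is orthogonal, being a tensor power of its one-qubit version. So the integral operator with kernel $\chi$ has norm one on $L_2(\nu)$.

### 2.3 Some useful lemmas

**Lemma 1.** *Let $n\ge m$, and let $(P_i,a_i)$ be i.i.d. with $P_i$ uniform and $a_i$ real. Suppose $\mathbb E(a_i^8\mid P_i)\le w(P_i)^4$, where $0\le w\le\delta^2$, $\int w\,d\nu\le s^2$ and $0<\delta\le s$. Then, for an absolute constant $C$,*
$$\mathbb E\Big\|\frac1k\sum_{i=1}^n(a_iP_i-\mathbb Ea_iP_i)\Big\|_\infty\le\frac{Cs}{\sqrt k}\Big(1+(\delta/s)^{1/4}\sqrt{\log m}\Big).$$

Estimates of this type are known from [1, 5]. Section 6.6 gives a direct proof using the Fock space of [3]; see [2] for a general Fock space approach to matrix concentration.

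Hoeffding's inequality gives $\mathbb E(\xi_i^8\mid P_i)\lesssim K^{-4}$. Lemma 1 with $w\equiv\delta^2=C/K$ and $s^2=m\delta^2$ therefore yields
$$\mathbb E\|\Xi\|_\infty\lesssim\lambda\qquad(n\ge m).\tag{2.2}$$

**Lemma 2** ([16, Lemma 3.4 and Theorem 1.1]). *Let $W_j$ be finitely many independent bounded random Hermitian $d\times d$ matrices.*

*(a) $\mathbb E\operatorname{tr}\exp\big(\sum_jW_j-\sum_j\log\mathbb Ee^{W_j}\big)\le d$.*

*(b) If $0\preceq W_j\preceq LI$ and $\sum_j\mathbb EW_j=I$, then for $0<t<1$,*
$$\mathbb P\Big\{\lambda_{\min}\Big(\sum_jW_j\Big)\le t\Big\}\le d\,e^{-(1-t+t\log t)/L}.$$

**Lemma 3** ([17, Lemma 6], with $\Delta_1=\Delta_2=1/m$). *Put $u=k^{-1}\log^3m\log^3n$. With probability at least $1-1/m$, every $A\in\mathbb H_m$ satisfies*
$$\big|\langle A,\mathcal GA\rangle-\|A\|_2^2\big|\le C(\sqrt u+u)\|A\|_1^2.$$

For $k\ge\log m$, this implies $\langle A,\mathcal GA\rangle\lesssim\|A\|_1^2\log^5m$.

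## 3. Minimax lower bounds

The first bound is non-asymptotic.

**Theorem 3.1.** *Let $r\le m/2$ be a power of two, let $K<\infty$ and $0<c<1/80$, and put*
$$\omega:=\Big(1-\frac1{2rm}\Big)^n.$$
*If $rm\omega\ge1/c$, then for every $1\le p\le\infty$,*
$$\inf_{\hat\rho}\sup_{\rho\in\mathcal S_{m,r}}\mathbb P_\rho\Big\{\|\hat\rho-\rho\|_p\ge\frac c2\,r^{-(\frac12-\frac1p)_+}\sqrt{\omega\Big(\frac m{\sqrt{nK}}\wedge\frac1r\Big)}\Big\}\ge1-80c.$$

**Remark 1.** Let $n=\lceil\gamma m\log m\rceil$ with fixed $0<\gamma<2r$. Then $\omega\sim m^{-\gamma/(2r)}$ and $rm\omega\to\infty$. The error is therefore at least of order
$$m^{-\gamma/(4r)}\sqrt{\lambda\wedge1}.$$
For $K=m^{1+\theta}$ with $\theta>0$, this equals $\lambda\, m^{(\theta-\gamma/r)/4+o(1)}$. Attaining the rate $\lambda$, even up to logarithmic factors, thus requires
$$\gamma\ge r\min(\theta,2).\tag{3.1}$$
In particular, $K\ge m^3$ requires $n\ge(2-o(1))rm\log m$.

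The second bound is Gross's stabilizer argument [8], recorded in the form we need.

**Proposition 3.2.** *Fix a power of two $r$ and $\eta\in(0,1)$. If $n\le(1-\eta)rm\log_2m$, then for every $K\le\infty$ and every estimator with values in $\mathcal S_m$,*
$$\sup_{\rho\in\mathcal S_{m,r}}\mathbb E_\rho\|\hat\rho-\rho\|_1\to2.$$

## 4. Dantzig estimator and the matching upper bounds

### 4.1 Dantzig estimator

The estimator of [17] is
$$\hat\rho_\tau:=\arg\min\{\operatorname{tr}(S\log S):S\in\Lambda_\tau\},\qquad \Lambda_\tau:=\{S\in\mathcal S_m:\|\mathcal GS-(\mathcal G\rho+\Xi)\|_\infty\le\tau\}.$$
The matrix $\mathcal G\rho+\Xi$ is computed from the data. Our $\tau$ is $m^2$ times the tuning parameter of [17].

Call $\tau$ *admissible* if $\tau/\lambda\to\infty$. When $K=\infty$, every $\tau\ge0$ is admissible. The choice $\tau\asymp\lambda\sqrt{\log m}$ made in [17] is admissible, and so is $\tau=\sqrt\lambda$ when $\lambda\to0$. For admissible $\tau$ and $n\ge m$, (2.2) shows that with high probability
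$$\rho\in\Lambda_\tau\quad\text{and}\quad\|\mathcal G(S-\rho)\|_\infty\le2\tau\ \text{ for all }S\in\Lambda_\tau.\tag{4.1}$$

### 4.2 A noncommutative Gilbert–Varshamov inequality

**Theorem 4.1.** *Fix $R\ge1$, $\gamma>0$ and $\beta\in(0,1)$ with $\gamma\Phi(\beta)>1$, and let $n\ge\gamma m\log m$. Uniformly over $A\in\mathbb H_m$ with $\|A\|_1\le R\|A\|_2$,*
$$\mathbb P\big\{\|\mathcal GA-A\|_\infty>\beta\|A\|_2\big\}\to0.$$

**Remark 2.** Suppose $A$ projects onto the first coordinate vector. Then $\mathcal GA$ is diagonal. Up to a factor $1+o_P(1)$, its entries are the biases of the words of a random binary linear code of length about $k$ and dimension $b$. The theorem says that this code meets the Gilbert–Varshamov bound. Random linear codes do not exceed that bound [12], so the condition on $\beta$ is sharp. Among matrices of bounded rank, this commutative example is therefore asymptotically the worst.

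### 4.3 Convergence above the thresholds

**Theorem 4.2.** *Fix $r$ and $\gamma$. Let $\rho\in\mathcal S_{m,r}$, let $n\ge\gamma m\log m$, and let $\tau$ be admissible.*

*(i) If $\gamma>\gamma_r^+$ and $\tau\to0$, then $\sup_{S\in\Lambda_\tau}\|S-\rho\|_1\to0$ in probability.*

*(ii) If $\gamma>2r$, then for every $1\le K\le\infty$, with high probability,*
$$\sup_{S\in\Lambda_\tau}\|S-\rho\|_1\le C(r,\gamma)\,\tau\log^5m.$$

Part (i) matches Proposition 3.2 for $r=1$, since $\gamma_1^+\log m=\log_2m$. With the tuning of [17], part (ii) gives the error bound $C\lambda\log^{11/2}m$. It matches Theorem 3.1 whenever $r$ is a power of two.

The next example shows that part (i) is close to optimal for this estimator at every rank.

**Theorem 4.3.** *Fix $r$ and $0<\gamma<\gamma_r^-$. There are states $\rho\in\mathcal S_{m,r}$ such that, for $m\le n\le\gamma m\log m$ and any admissible $\tau$, with high probability*
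$$\|\hat\rho_\tau-\rho\|_1\ge\tfrac12(1-\gamma/\gamma_r^-).$$

Finally, for pure states and moderate $K$, the lower threshold already suffices for the minimax rate.

**Theorem 4.4.** *Fix $\gamma>1/\log2$ and let $n=\lceil\gamma m\log m\rceil$. There is $\theta>0$ such that, if $\lambda\to0$ and $K\le m^{1+\theta}$, some estimator satisfies $\|\hat\rho-\rho\|_1=O_P(\lambda)$ uniformly over $\mathcal S_{m,1}$.*

## 5. Discussion

We summarize the results for pure states, with $n=\lceil\gamma m\log m\rceil$.

1. If $\gamma<1/\log2$, every estimator has asymptotically the largest possible worst-case trace distance, even when $K=\infty$.
2. If $1/\log2<\gamma<2$, consistent estimation is possible exactly when $nK/m^2\to\infty$; the necessity is [17, Theorem 3.1]. For $K=m^{1+\theta}$, the minimax rate is $\lambda$ when $\theta>0$ is small. It exceeds $\lambda$ by a power of $m$ when $\theta>\gamma$.
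3. If $\gamma>2$, the Dantzig estimator attains $\lambda\wedge1$, up to logarithmic factors, for every $K$.

The transition into the last regime occurs at $\gamma=2r$ for every rank $r$ that is a power of two.

Several questions remain. We have not determined the exact rate throughout the second regime. For $r\ge2$, we locate the consistency threshold over all estimators only between $2^{\lfloor\log_2r\rfloor}/\log2$ and $\gamma_r^+$. Theorem 3.1 allows the rank to grow, but our upper bounds do not.

## 6. Proofs

### 6.1 Proof of the minimax lower bounds

Write $\mathbb C^m=\mathbb C^{m/r}\otimes\mathbb C^r$. Index the coordinate vectors $e_x$ of the first factor by binary strings $x$ of length $\log_2(m/r)$.

*Proof of Theorem 3.1.*

**Step 1: a hypercube of states.** Define the $m\times r$ matrices
$$B_0=r^{-1/2}e_0\otimes I_r,\qquad B_j=r^{-1/2}z\,e_x\otimes Q.$$
Here $j=(x,Q,z)$, where $x\ne0$, $Q$ is an $r\times r$ Pauli matrix, and $z\in\{1,\mathrm i\}$. There are $D=2r(m-r)\ge rm$ such indices. All these matrices have operator norm $r^{-1/2}$, and they are orthonormal for $\operatorname{Re}\operatorname{tr}(A^*B)$.

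Put $\kappa=c(r\lambda\wedge1)$ and $\delta=\sqrt{\kappa/D}$. For $s\in\{\pm1\}^D$, let
$$V_s=\sqrt{1-\kappa}\,B_0+\delta\sum_js_jB_j,\qquad \rho_s=V_sV_s^*\in\mathcal S_{m,r}.$$
We draw $s$ uniformly and independently of the design. Write $s^j$ for $s$ with its $j$th sign reversed.

**Step 2: what each observable sees.** Let $\mathscr C_j=\{P:PB_0=\pm B_j\}$. Exactly $m/r$ Pauli matrices on the first factor map $e_0$ to a multiple of $e_x$. For $x\ne0$, that multiple is real for half of them and imaginary for the other half. So the sets $\mathscr C_j$ are disjoint, and each has probability $1/(2rm)$. Moreover,
$$\operatorname{Re}\operatorname{tr}(B_j^*PB_0)=0\qquad(P\notin\mathscr C_j).\tag{6.1}$$

If $P=P'\otimes I_r$ with $P'$ diagonal, then $\langle\rho_s,P\rangle$ does not depend on $s$. Indeed, it is a signed sum of the squared Frobenius norms of the $r\times r$ blocks of $V_s$, and these norms do not depend on $s$. For every other $P$ we have $\operatorname{tr}(B_0^*PB_0)=0$, and hence
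$$|\langle\rho_s,P\rangle|\le2\sqrt\kappa+\kappa\le\tfrac12.$$
The Kullback–Leibler divergence between signs with means $\alpha$ and $\alpha'$ is at most $(\alpha-\alpha')^2/(1-\alpha'^2)$. Given the design, the divergence between the outcome laws under $s$ and $s^j$ is thus
$$\mathrm{KL}_{s,j}\le2K\sum_{i=1}^n\langle\rho_s-\rho_{s^j},P_i\rangle^2.$$

Let $U=\delta\sum_{l\ne j}s_lB_l$ and $N=2\delta s_j(UB_j^*+B_jU^*)$. By (6.1), $\langle\rho_s-\rho_{s^j},P\rangle=\langle N,P\rangle$ for $P\notin\mathscr C_j$. Also
$$\|N\|_2^2\le\frac{16\delta^2\kappa}r\le\frac{16\kappa^2}{r^2m}.$$
Say that $j$ is *missed* if no $P_i$ lies in $\mathscr C_j$. Given this event, each $P_i$ is uniform on a set of at least $m^2/2$ elements. Therefore
$$\mathbb E(\mathrm{KL}_{s,j}\mid s,\ j\text{ missed})\le\frac{4nK}m\|N\|_2^2\le\frac{64\kappa^2}{r^2\lambda^2}\le64c^2.\tag{6.2}$$

**Step 3: many signs are undetermined.** The number of missed indices has mean $u=D\omega\ge1/c$. Its variance is at most $u$, since the events "$j$ is missed" are pairwise negatively correlated.

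Let $p_s$ be the likelihood of the outcomes given the design. Call $j$ *hidden* if it is missed and $p_{s^j}\ge p_s/2$ at the observed data. Given $s$ and the design, the probability that $p_{s^j}<p_s/2$ is at most twice the total variation distance. By Pinsker's inequality it is at most $\sqrt{2\mathrm{KL}_{s,j}}$.

By (6.2), the expected number of missed indices that are not hidden is at most $12cu$. Let $\Omega$ be the event that at least $u/2$ indices are hidden. The inequalities of Chebyshev and Markov give
$$\mathbb P(\Omega^c)\le16/u+48c\le64c.$$

Let $\hat s$ be any estimator of $s$, let $h$ be its Hamming error, and put $l=\lceil cu\rceil\le2cu$. The substitution $s\mapsto s^j$ shows that
$$\mathbb P(j\text{ hidden},\ \hat s_j=s_j,\ h<l)\le2\,\mathbb P(\hat s_j\ne s_j,\ h\le l).$$
On $\Omega\cap\{h<l\}$, at least $u/4$ hidden signs are estimated correctly. Summing over $j$ gives
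$$\frac u4\,\mathbb P(\Omega,\ h<l)\le2\,\mathbb E\big(h\mathbf 1\{h\le l\}\big)\le2l.$$
Hence $\mathbb P(h\ge cu)\ge1-80c$.

**Step 4: from signs to matrices.** Given $\hat\rho$, let $\hat s_j$ be the sign of $\operatorname{Re}\operatorname{tr}(B_j^*\hat\rho B_0)$, breaking ties arbitrarily. We have
$$\operatorname{Re}\operatorname{tr}(B_j^*\rho_sB_0)=\sqrt{1-\kappa}\,\delta s_j/r.$$
Put $G=\sqrt r(\hat\rho-\rho_s)B_0$. On the event $h\ge cu$, Bessel's inequality gives
$$\|G\|_2^2\ge\frac{(1-\kappa)\delta^2h}r\ge\frac{c^2}4\,\omega\,(\lambda\wedge r^{-1}).$$
Since $\sqrt rB_0$ is an isometry and $G$ has rank at most $r$,
$$\|\hat\rho-\rho_s\|_p\ge\|G\|_p\ge r^{-(1/2-1/p)_+}\|G\|_2.$$
The supremum over $s$ dominates the average, which completes the proof. ∎

*Proof of Proposition 3.2.* Let $\Pi_x=e_xe_x^*\otimes I_r$, and take $\rho=\Pi_x/r$ with $x$ uniform. Only the observables $P'\otimes I_r$ with $P'$ diagonal carry information about $x$, and each reveals one parity of $x$. Their number $N$ has law $\operatorname{Bin}(n,1/(rm))$, so $N\le(1-\eta/2)b$ with high probability.

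Given the data, $x$ is uniform on at least $2^{-N}m/r$ strings. Hence $\mathbb E\operatorname{tr}(\hat\rho\Pi_x)\to0$. It remains to note that $\|\hat\rho-\rho\|_1\ge2-2\operatorname{tr}(\hat\rho\Pi_x)$. ∎

### 6.2 Proof of Theorem 4.1

Normalize $\|A\|_2=1$ and put $\alpha(P)=\langle A,P\rangle$. Then $|\alpha|\le R$ and $\int\alpha^2d\nu=1$. Choose $\beta_0\in(0,\beta)$ with $\gamma\Phi(\beta_0)>1$.

**Step 1: removing small coefficients.** For $\delta\in(0,1)$, let
$$T=\{|\alpha|>\delta\},\qquad A'=\int_T\alpha(P)P\,d\nu,\qquad A''=A-A'.$$
Then $\nu(T)\le\delta^{-2}$. Lemma 1 gives
$$\mathbb E\|\mathcal GA''-A''\|_\infty\le C\big(k^{-1/2}+\delta^{1/4}\gamma^{-1/2}\big).$$
Since $\delta$ is arbitrary, it suffices to show for each fixed $\delta$ that
$$\|\mathcal GA'-A'\|_\infty\le\beta_0+o_P(1).\tag{6.3}$$
Fix a small $\eta>0$ with $1/\gamma+3\eta\le\Phi(\beta_0)$. Below, the constants in $O(\eta)$ depend only on $\delta$ and $R$.

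**Step 2: a bounded partition of $T$.** Let $\mathcal K$ be the operator with kernel $\chi$ on $L_2(T,\nu)$. Its operator norm is at most $1$, and its Hilbert–Schmidt norm is at most $\delta^{-2}$. At most $\delta^{-4}\eta^{-2}$ of its eigenvalues exceed $\eta$ in modulus. By the eigenvalue equation, the corresponding real unit eigenfunctions are bounded by $(\delta\eta)^{-1}$.

Discretize the values of these eigenfunctions and of $\alpha$ on a sufficiently fine grid. This partitions $T$ into at most $q=q(\delta,\eta,R)$ cells $T_c$, on each of which $\alpha$ varies by at most $\eta$, and such that
$$\|\mathcal K-\mathcal E\mathcal K\mathcal E\|_{\rm op}\le3\eta.$$
Here $\mathcal E$ averages over cells. The large eigenvalues contribute at most $\eta$ to this bound because the grid is fine, and the others contribute at most $2\eta$.

Put $\nu_c=\nu(T_c)$. Let $\alpha_c$ and $\bar\chi_{cd}$ be the averages of $\alpha$ on $T_c$ and of $\chi$ on $T_c\times T_d$. Then
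$$\sum_c\nu_c\alpha_c^2\le1,\qquad \big\|(\sqrt{\nu_c\nu_d}\,\bar\chi_{cd})_{c,d}\big\|_\infty\le1,\tag{6.4}$$
where the second matrix is a compression of $\mathcal K$.

Define the $n\times n$ matrix $F$ by $F_{ij}=\chi(P_i,P_j)-\bar\chi_{cd}$ when $P_i\in T_c$ and $P_j\in T_d$. Set $F_{ij}=0$ if either sample is outside $T$. In $\mathbb E\operatorname{tr}F^4$, the terms with four distinct indices contribute at most
$$k^4\operatorname{tr}(\mathcal K-\mathcal E\mathcal K\mathcal E)^4\le9\eta^2\delta^{-4}k^4.$$
The other terms contribute $O(k^3)$. Put $\zeta=\eta^{1/4}$. With probability $1-O(\eta)-o(1)$,
$$\|F\|_\infty\le\zeta k.\tag{6.5}$$

Choose an integer $\ell$ with $\delta^{-2}\log(\ell+1)\le\eta\ell$. From now on, discard the cells with $\nu_c<\eta/q$. In each remaining cell, keep the first
$$N_c=\ell\,\lfloor(1-\eta)k\nu_c/\ell\rfloor$$
samples, and put $\hat\nu_c=N_c/k\le\nu_c$. To define these samples always, extend $P_1,P_2,\dots$ to an infinite sequence. The kept samples are then independent and uniform in their cells. With high probability they are all among the first $n$, and only $O(\eta)k$ of the first $n$ samples lie in $T$ without being kept.

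Let $M_c$ be the average of the kept samples in $T_c$. On this event, in operator norm,
$$\mathcal GA'-A'=H-\mathbb EH+O(\eta),\qquad H:=\sum_c\hat\nu_c\alpha_cM_c.\tag{6.6}$$
The matrices $\mathbb EM_c$ are orthogonal and satisfy $\|\mathbb EM_c\|_2^2=1/\nu_c$. Thus $\|\mathbb EH\|_2\le1$.

**Step 3: an entropy bound.** Split the kept samples of each cell into blocks of length $\ell$. Let $M_{c,j}$ be the block averages, and put $W_{c,j}=\ell\,\Phi(M_{c,j})$.

The power series of $e^{\ell\Phi(x)}$ has nonnegative coefficients with sum $2^\ell$. Use it to expand $e^{W_{c,j}}$ into words in the $\ell$ samples of the block. There are two kinds of words.

- If every index occurs an even number of times, the word equals $\pm I$. The total weight of such words is
$$\mathbb E\exp\Big(\ell\,\Phi\Big(\frac{\epsilon_1+\dots+\epsilon_\ell}\ell\Big)\Big)=\sum_{t=0}^\ell\binom\ell t\Big(\frac t\ell\Big)^t\Big(1-\frac t\ell\Big)^{\ell-t}\le\ell+1.$$
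- If some index occurs an odd number of times, condition on the other samples. The word is proportional to any given Pauli matrix with probability at most $1/|T_c|$. Its expectation therefore has squared Frobenius norm at most $m/|T_c|=1/\nu_c$.

Consequently $\mathbb Ee^{W_{c,j}}=t_cI+R_c$, where $t_c\le\ell+1$ and $R_c$ is Hermitian with $\|R_c\|_2\le2^\ell\nu_c^{-1/2}$. Diagonalizing $R_c$ gives
$$\log\mathbb Ee^{W_{c,j}}\preceq\log(\ell+1)I+|R_c|.$$
By Lemma 2(a) and Markov's inequality, with probability at least $1-e^{-\eta k}$,
$$\frac1k\sum_{c,j}W_{c,j}\preceq\Big(\frac1\gamma+2\eta\Big)I+B,\qquad B:=\sum_c\hat\nu_c|R_c|.\tag{6.7}$$

The matrices $B$ and $\mathbb EH$ are deterministic, with Frobenius norms bounded independently of $m$. Let $\Pi_0$ project onto the span of all their eigenvectors whose eigenvalues exceed $\eta$ in modulus. Its rank is bounded independently of $m$. By independence and (6.4),
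$$\mathbb E\|(H-\mathbb EH)\Pi_0\|_2^2\le\frac{\operatorname{rank}\Pi_0}k\to0.\tag{6.8}$$

Now take any unit vector $\phi$ with $\Pi_0\phi=0$, and put $\mu_c=\|M_c\phi\|\in[0,1]$. The number $\mu_c^2$ is at most the average over $j$ of $\phi^*M_{c,j}^2\phi$. By convexity of $\Phi(\sqrt{\cdot}\,)$, the number $\Phi(\mu_c)$ is then at most the average of $\phi^*\Phi(M_{c,j})\phi$. So (6.7) gives
$$\sum_c\hat\nu_c\Phi(\mu_c)\le1/\gamma+3\eta\le\Phi(\beta_0).\tag{6.9}$$

**Step 4: an uncertainty relation.** Put $x_c=\phi^*M_c\phi$, so that $|x_c|\le\mu_c$. Given real numbers $y_c$, let
$$Y=\sum_c\hat\nu_cy_cM_c=\frac1k\sum_{i\text{ kept}}y_iP_i,$$
where $y_i=y_c$ when $P_i\in T_c$. The commutation relations give
$$(\phi^*Y\phi)^2\le\phi^*Y^2\phi=\frac1{k^2}\sum_{i,j\text{ kept}}\chi(P_i,P_j)\,(y_jP_j\phi)^*(y_iP_i\phi).$$
Split $\chi$ into its cell averages and $F$. By (6.4), the cell averages contribute at most $\sum_c\hat\nu_c^2y_c^2\mu_c^2/\nu_c$. By (6.5), $F$ contributes at most $\zeta\sum_c\hat\nu_cy_c^2$. Hence
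$$\Big(\sum_c\hat\nu_cy_cx_c\Big)^2\le\sum_c\hat\nu_cy_c^2(\mu_c^2+\zeta).$$
Taking $y_c=x_c/(\mu_c^2+\zeta)$, we find that the weights $\pi_c:=\hat\nu_cx_c^2/(\mu_c^2+\zeta)$ satisfy
$$\sum_c\pi_c\le1,\qquad\pi_c\le\hat\nu_c.$$

**Step 5: conclusion.** Since $\Phi(0)=0$, Jensen's inequality and (6.9) give
$$\Phi\Big(\Big(\sum_c\pi_c\mu_c^2\Big)^{1/2}\Big)\le\sum_c\pi_c\Phi(\mu_c)\le\Phi(\beta_0).$$
By the Cauchy–Schwarz inequality and (6.4),
$$(\phi^*H\phi)^2\le\sum_c\hat\nu_cx_c^2=\sum_c\pi_c(\mu_c^2+\zeta)\le\beta_0^2+\zeta.$$
This holds simultaneously for all unit vectors $\phi\in\ker\Pi_0$, and these also satisfy $|\phi^*(\mathbb EH)\phi|\le\eta$. Together with (6.6) and (6.8), it shows that
$$\|\mathcal GA'-A'\|_\infty\le\sqrt{\beta_0^2+\eta^{1/4}}+O(\eta)$$
with probability $1-O(\eta)-o(1)$. All estimates are uniform in $A$. Letting $m\to\infty$ and then $\eta\to0$ proves (6.3). ∎

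### 6.3 Proof of Theorem 4.2

Choose a projector $\Pi$ of rank $r$ with $\Pi\rho=\rho$. Put $\Pi^\perp=I-\Pi$, $\mathcal P^\perp A=\Pi^\perp A\Pi^\perp$ and $\mathcal PA=A-\mathcal P^\perp A$. Matrices in the range of $\mathcal P$ have rank at most $2r$. Every Pauli matrix satisfies $\|\mathcal PP\|_2^2\le2r$, so for fixed $W$,
$$\mathbb E\|\mathcal P(\mathcal GW-W)\|_2^2\le\frac{2r}k\|W\|_2^2.\tag{6.10}$$
We work on the event (4.1). For $S\in\Lambda_\tau$, write
$$\Delta=S-\rho,\qquad a=\operatorname{tr}(\Pi^\perp S)=\|\mathcal P^\perp\Delta\|_1=-\langle\Pi,\Delta\rangle.$$

**Part (i).** Choose $\vartheta\in(0,1)$ with $\gamma\Phi(\vartheta/\sqrt r)>1$. By Theorem 4.1, each fixed $W=\Pi W\Pi$ satisfies $\|\mathcal GW-W\|_\infty\le\vartheta\|W\|_2/\sqrt r$ with high probability. Since $\mathcal G$ is self-adjoint and $\|\Delta\|_2\le2$,
$$|\langle W,\Delta\rangle|\le2\tau\|W\|_1+a\|\mathcal GW-W\|_\infty+2\|\mathcal P(\mathcal GW-W)\|_2.$$

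Taking $W=\Pi$ and using (6.10) gives $(1-\vartheta)a\le2r\tau+o_P(1)$. Next let $W$ run through an orthonormal basis of the $r^2$-dimensional space $\Pi\mathbb H_m\Pi$. This gives $\|\Pi\Delta\Pi\|_2=o_P(1)$. Finally, positivity of $S$ gives $\|\Pi^\perp S\Pi\|_2^2\le a$. Thus
$$\|\Delta\|_1\le a+\sqrt{2r}\|\mathcal P\Delta\|_2=o_P(1),$$
uniformly in $S\in\Lambda_\tau$.

**Part (ii).** Write $|A|_{\mathcal G}=\langle A,\mathcal GA\rangle^{1/2}$. The range of $\mathcal P$ has dimension at most $2rm$. On it, $\mathcal P\mathcal G\mathcal P$ has the identity as its mean, and is a sum of independent positive operators of norm at most $2r/k$.

Since $\gamma>2r$, we can fix $t\in(0,1)$ with $\gamma(1-t+t\log t)>2r$. Lemma 2(b) gives $\mathcal P\mathcal G\mathcal P\succeq t\mathcal P$ with high probability. Combining this with Lemma 3,
$$\sqrt t\,\|\mathcal P\Delta\|_2\le|\Delta|_{\mathcal G}+|\mathcal P^\perp\Delta|_{\mathcal G}\le|\Delta|_{\mathcal G}+Ca\log^{5/2}m.\tag{6.11}$$

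We now apply the golfing scheme of [8]. Put a fraction $2r/\gamma$ of the sample, rounded up, into batch $0$. Divide the rest evenly among batches $1,\dots,5$. Let $\mathcal G_j$ be the analogue of $\mathcal G$ for batch $j$, so that $\mathcal G_j\preceq C\mathcal G$. Define
$$W_0=\Pi,\qquad W_{j+1}=W_j-\mathcal P\mathcal G_jW_j,\qquad Y=\sum_{j=0}^5\mathcal G_jW_j.$$
Then $\mathcal PY=\Pi-W_6$. Each $W_j$ is independent of $\mathcal G_j$, so (6.10) gives $\mathbb E\|W_j\|_2^2\lesssim k^{-j}$.

Because $2r>\gamma_r^+$, Theorem 4.1 gives $\|\mathcal G_0\Pi-\Pi\|_\infty\le\vartheta$ with high probability, for a constant $\vartheta<1$. For $j\ge1$, apply Lemma 1 conditionally on $W_j$, with $\delta=s=\sqrt{2r}\|W_j\|_2$. This gives $\|\mathcal G_jW_j-W_j\|_\infty=o_P(1)$. Therefore
$$\|\mathcal P^\perp Y\|_\infty\le\vartheta+o_P(1).$$

The same estimates bound every $\langle W_j,\mathcal G_jW_j\rangle$ by a constant with high probability. The Cauchy–Schwarz inequality within each batch then gives $|\langle Y,\Delta\rangle|\le C|\Delta|_{\mathcal G}$. On the other hand,
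$$\langle Y,\Delta\rangle\le-a+\|W_6\|_2\|\mathcal P\Delta\|_2+(\vartheta+o_P(1))a.$$
Insert (6.11) and use $\|W_6\|_2\log^{5/2}m=o_P(1)$. With high probability we obtain $a\lesssim|\Delta|_{\mathcal G}$, and hence $\|\Delta\|_1\lesssim|\Delta|_{\mathcal G}\log^{5/2}m$. Finally, (4.1) gives $|\Delta|_{\mathcal G}^2\le2\tau\|\Delta\|_1$. It follows that $\|\Delta\|_1\lesssim\tau\log^5m$. ∎

### 6.4 Proof of Theorem 4.3

Index the coordinate vectors of $\mathbb C^m$ by $\mathbb F_2^b$. Let $\rho$ be the uniform mixture of the coordinate states indexed by the first $r$ unit vectors of $\mathbb F_2^b$. We construct a diagonal state of large entropy that agrees with $\rho$ on every sampled observable. Only the diagonal Pauli matrices matter, since the others have mean zero in every diagonal state.

Let the $N$ diagonal samples have entries $s_i(x)=(-1)^{a_i\cdot x}$. Given $N$, the labels $a_i$ are independent and uniform on $\mathbb F_2^b$. The mean $\alpha_i$ of the $i$th such observable under $\rho$ is the average of the $r$ signs given by the first $r$ bits of $a_i$.

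Put $c=(1-\gamma/\gamma_r^-)/5$. By Chebyshev's inequality, with high probability,
$$N\le2\gamma\log m,\qquad\sum_{i=1}^N\Phi(\alpha_i)\le(1-4c)\log m.$$
Condition on $N$ and on the first $r$ bits of every $a_i$, and assume these two bounds. Let $\mathcal X$ consist of the $m2^{-r}-1$ nonzero strings whose first $r$ bits vanish. The vectors $s(x)\in\{\pm1\}^N$, for $x\in\mathcal X$, are uniform and pairwise independent.

Let $J=\{i:|\alpha_i|<1\}$, and note that $|\alpha_i|\le1-2/r$ on $J$. Let $\alpha'$ be either $\alpha$, or a vector obtained from $\alpha$ by changing one coordinate in $J$ by $\pm1/r$. Consider the density
$$f(s)=\prod_i(1+\alpha_i's_i)$$
with respect to the uniform law on $\{\pm1\}^N$. Under $f$, the vector $s$ has mean $\alpha'$. Also, $\log f$ is a sum of $N$ independent terms in $[-\log r,\log2]$, with mean
$$\sum_i\Phi(\alpha_i')\le(1-4c)\log m+\log2.$$
By Hoeffding's inequality, the truncation $g=f\mathbf 1\{f\le m^{1-2c}\}$ removes mass at most $m^{-c'}$, for some constant $c'>0$.

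Under the uniform law, $\mathbb Eg^2\le m^{1-2c}$. The averages over $\mathcal X$ of $g(s(x))$ and of $g(s(x))s_i(x)$ therefore have variance $O(m^{-2c})$. There are $O(\log^2m)$ pairs $(\alpha',i)$, so with high probability all these averages are within $m^{-c/2}$ of their means.

Normalizing $g(s(x))$ now gives probability vectors $q_{\alpha'}$ on $\mathcal X$ such that, for some $c''>0$,
$$\max_xq_{\alpha'}(x)\lesssim m^{-2c},\qquad \max_i\Big|\sum_xq_{\alpha'}(x)s_i(x)-\alpha_i'\Big|\lesssim m^{-c''}.$$
For $i\notin J$ the error is zero, because $f$ vanishes unless $s_i=\alpha_i$.

The vector $\alpha$ lies in the convex hull of the means $z_{\alpha'}=\sum_xq_{\alpha'}(x)s(x)$. This is immediate if $J$ is empty. Otherwise, failure would give $v\in\mathbb R^J$ with $\max_i|v_i|=1$ and $v\cdot(z_{\alpha'}-\alpha)<0$ for all $\alpha'$. But perturbing a coordinate with $|v_i|=1$ in the direction of $v_i$ gives
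$$v\cdot(z_{\alpha'}-\alpha)\ge1/r-O(Nm^{-c''})>0.$$

So some mixture $q$ of the $q_{\alpha'}$ has mean exactly $\alpha$. The state $S=\operatorname{diag}(q)$ satisfies $\mathcal GS=\mathcal G\rho$ and has entropy at least $2c\log m-O(1)$. By (4.1), $S\in\Lambda_\tau$, so the entropy of $\hat\rho_\tau$ is at least as large.

Let $a$ be the mass of $\hat\rho_\tau$ outside the support of $\rho$. The entropy of a state is at most that of its diagonal, which here is at most $\log(2r)+a\log m$. Hence $a\ge2c-o(1)$, and
$$\|\hat\rho_\tau-\rho\|_1\ge2a\ge4c-o(1).$$
This exceeds $\frac12(1-\gamma/\gamma_r^-)$ for large $m$. ∎

### 6.5 Proof of Theorem 4.4

Let $\rho=\psi\psi^*$, and put $d(\phi)=1-|\psi^*\phi|^2$ for unit vectors $\phi$. Then $\|\phi\phi^*-\rho\|_2^2=2d(\phi)$ and $\|\phi\phi^*-\rho\|_1=2\sqrt{d(\phi)}$.

We first describe one refinement step. Take a fresh batch of $k'm$ observations, with associated $\mathcal G'$ and $\Xi'$. From the data we can compute
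$$Z=\phi\phi^*+\mathcal G'(\rho-\phi\phi^*)+\Xi'.$$
Let $\phi^+$ be the unit vector in the direction of $Z\phi$, chosen arbitrarily if $Z\phi=0$. We have $Z\phi=(\psi^*\phi)\psi+e$, where $e$ is a sum of independent centered vectors and
$$\mathbb E\|e\|^2\le\frac{2d(\phi)+m/K}{k'}.$$
The distance from $(\psi^*\phi)\psi$ to the line through $\phi^+$ is at most $\|e\|$. So $d(\phi^+)\le\|e\|^2/(1-d(\phi))$. When $d(\phi)\le1/2$, this gives
$$\mathbb E\,d(\phi^+)\le\frac{4d(\phi)+2k\lambda^2}{k'}.\tag{6.12}$$

Choose $\eta>0$ with $\gamma-2\eta>1/\log2$, and set $\theta=\eta/20$. Reserve two groups of $\lfloor\eta m\log m\rfloor$ observations. On the remaining observations, compute the Dantzig estimator with $\tau=\sqrt\lambda$. By Theorem 4.2(i), its leading eigenvector $\phi_0$ satisfies $\mathbb Ed(\phi_0)\to0$.

Divide the first reserved group evenly into $J=\lceil\log_2\lambda^{-2}\rceil$ batches. Since $K\le m^{1+\theta}$, we have $J\le(\theta+o(1))\log_2m$. Each batch therefore has $k'\ge8$ for large $m$, and $k/k'\lesssim J$. Apply the refinement step successively to obtain $\phi_1,\dots,\phi_J$. Define
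$$\bar d_j=\mathbb E\big[d(\phi_j)\mathbf 1\{d(\phi_i)\le1/2\text{ for all }i<j\}\big].$$
By (6.12), $\bar d_{j+1}\le\bar d_j/2+CJ\lambda^2$, and hence $\bar d_j\le2^{-j}\bar d_0+2CJ\lambda^2$.

The probability that some $d(\phi_j)$ exceeds $1/2$ is at most $2\sum_j\bar d_j\lesssim\bar d_0+J^2\lambda^2$, which tends to zero. Moreover, $\bar d_J\lesssim J\lambda^2\lesssim\lambda^2\log m$. Make one last refinement step with the whole second group, for which $k'\asymp k\asymp\log m$. By (6.12), the resulting vector $\phi$ has $d(\phi)=O_P(\lambda^2)$. Take $\hat\rho=\phi\phi^*$. ∎

### 6.6 Proof of Lemma 1

By symmetrization, it suffices to bound $k^{-1}\mathbb E\|Z\|_\infty$ for $Z=\sum_i\epsilon_ia_iP_i$. First condition on the pairs $(P_i,a_i)$, and put
$$\sigma^2=\sum_ia_i^2,\qquad \Gamma=\big(a_ia_j\chi(P_i,P_j)\big)_{i,j},\qquad v^2=\|\Gamma\|_\infty.$$

The ordered products $f_S=\prod_{i\in S}\epsilon_iP_i$, for $S\subset\{1,\dots,n\}$, are orthonormal for the inner product $m^{-1}\mathbb E_\epsilon\operatorname{tr}(A^*B)$. On their span, left multiplication by $\epsilon_iP_i$ maps $f_S$ to $\pm f_{S\triangle\{i\}}$. Write this operator as $c_i+c_i^*$, where $c_i$ is the part that removes $i$ from $S$. Then $c_i^*c_i$ projects onto the sets containing $i$, and
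$$c_ic_i^*=I-c_i^*c_i,\qquad c_ic_j^*=\chi(P_i,P_j)c_j^*c_i\quad(i\ne j).$$
For $c=\sum_ia_ic_i$, it follows that
$$cc^*=\sum_ia_i^2(I-2c_i^*c_i)+\sum_{i,j}\Gamma_{ij}c_j^*c_i\preceq\sigma^2I+v^2\sum_ic_i^*c_i.$$
Thus, between the levels $|S|=l$ and $|S|=l+1$, both $c^*$ and $c$ have norm at most $(\sigma^2+lv^2)^{1/2}$. For every integer $t\ge1$,
$$m^{-1}\mathbb E_\epsilon\operatorname{tr}Z^{2t}=\|(c+c^*)^tf_\varnothing\|^2\le4^t(\sigma^2+tv^2)^t.$$
Taking $t=\lceil\log m\rceil$ gives $\mathbb E_\epsilon\|Z\|_\infty\lesssim\sigma+v\sqrt{\log m}$.

Now average over the pairs. We have $\mathbb E\sigma^2\le ks^2$ and $v^8\le\operatorname{tr}\Gamma^4$. Let $w_0(P)=\mathbb E(a_i^2\mid P_i=P)\le w(P)$. On $L_2(\nu)$, the kernel $\sqrt{w_0(P)}\,\chi(P,Q)\sqrt{w_0(Q)}$ has operator norm at most $\delta^2$ and Hilbert–Schmidt norm at most $s^2$. So the terms of $\mathbb E\operatorname{tr}\Gamma^4$ with four distinct indices contribute at most $k^4\delta^4s^4$.

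Each pattern with $h\le3$ distinct indices contributes at most $k^h\delta^{8-2h}s^{2h}$. Since $k\ge1$ and $\delta\le s$, we get $\mathbb Ev^8\lesssim k^4\delta^2s^6$. Hence $\mathbb Ev\lesssim\sqrt k\,s(\delta/s)^{1/4}$, and the lemma follows. ∎

## References

[1] A. S. Bandeira, M. T. Boedihardjo and R. van Handel. Matrix concentration inequalities and free probability. *Inventiones Mathematicae*, 234, 2023.

[2] A. S. Bandeira, D. Kunisky, P. Nizić-Nikolac, L. Pesenti and R. Wang. Matrix concentration and equivalent operators on Fock spaces. arXiv:2610.01982, 2026.

[3] P. Biane. Free hypercontractivity. *Communications in Mathematical Physics*, 184, 1997.

[4] E. J. Candès and T. Tao. The power of convex relaxation: near-optimal matrix completion. *IEEE Transactions on Information Theory*, 56(5):2053–2080, 2010.

[5] C.-F. Chen, A. M. Dalzell, M. Berta, F. G. S. L. Brandão and J. A. Tropp. Sparse random Hamiltonians are quantumly easy. *Physical Review X*, 14, 2024.

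[6] C. de Gois, K. Hansenne and O. Gühne. Uncertainty relations from graph theory. *Physical Review A*, 107, 2023.

[7] S. T. Flammia, D. Gross, Y.-K. Liu and J. Eisert. Quantum tomography via compressed sensing: error bounds, sample complexity and efficient estimators. *New Journal of Physics*, 14(9):095022, 2012.

[8] D. Gross. Recovering low-rank matrices from few coefficients in any basis. *IEEE Transactions on Information Theory*, 57(3):1548–1566, 2011.

[9] M. B. Hastings and R. O'Donnell. Optimizing strongly interacting fermionic Hamiltonians. In *Proceedings of STOC*, 2022.

[10] V. Koltchinskii and D. Xia. Optimal estimation of low rank density matrices. *Journal of Machine Learning Research*, 16:1757–1792, 2015.

[11] Y.-K. Liu. Universal low-rank matrix recovery from Pauli measurements. In *Advances in Neural Information Processing Systems*, pages 1638–1646, 2011.

[12] J. N. Pierce. Limit distribution of the minimum distance of random linear codes. *IEEE Transactions on Information Theory*, 13, 1967.

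[13] Z. Qin, C. Jameson, Z. Gong, M. B. Wakin and Z. Zhu. Optimal allocation of Pauli measurements for low-rank quantum state tomography. arXiv:2411.04452, 2024.

[14] S. Ragavan. Efficient unclonable encryption from Pauli eigenstates. arXiv:2607.21811, 2026.

[15] B. Szegedy. Limits of kernel operators and the spectral regularity lemma. *European Journal of Combinatorics*, 32, 2011.

[16] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12(4):389–434, 2012.

[17] D. Xia. Estimation of low rank density matrices by Pauli measurements. *Electronic Journal of Statistics*, 11:50–77, 2017. arXiv:1610.04811.
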